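# Changing Initial States in Adversarial Linear Mixture MDPs: Regret Lower Bounds and a Planted Clique Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear mixture MDPs with adversarial losses and bandit feedback in which the adversary also selects one of $n$ initial states. The learner sees this state before choosing its policy. Let $S$, $A$, $H$, $K$ and $d$ denote the number of states, the number of actions, the episode length, the number of episodes and the feature dimension, and put

$$\mathcal R_{\rm stat}=\sqrt{SAK\min\{nH,S\}}+\sqrt{nHSK}.$$

Suppose that $n\le S/2$, and that $H$ lies between a constant multiple of $1+\log_AS$ and $S/32$. We prove that every learner can be forced to have expected regret $\widetilde\Omega(\min\{HK,\mathcal R_{\rm stat}\})$, even for $d=1$. An exponential-time algorithm matches this bound for $d=1$, and matches it up to an additive $\widetilde O(dH^2\sqrt K)$ for $d\le S/H$.

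Suppose further that $H\le\sqrt S$ and $nSA/H\le K\le{\rm poly}(S)$. Under the planted clique conjecture, an adaptive adversary forces every polynomial-time learner to have expected regret $S^{-o(1)}\sqrt{nHSAK}$, again for $d=1$. Learning each initial state separately attains this rate for $d=1$. The rate can exceed the minimax regret by a factor $S^{1/4-o(1)}$.

## 1 Introduction

A linear mixture Markov decision process (MDP) has a transition kernel that is linear in $d$ known features (Ayoub et al., 2020; Zhou et al., 2021). Cai et al. (2020) and He et al. (2022) studied this model with adversarial losses and full information. Zhao et al. (2023) gave the first guarantee under bandit feedback, $\widetilde O(dS^2\sqrt K+\sqrt{HSAK})$. Later work reduced the first term (Li et al., 2024). The second term is necessary even when the transition is known (Zimin & Neu, 2013).

These bandit results assume that all episodes begin in the same state. Zhao et al. (2023) include this among the conventions that they regard as inessential to their analysis. With fixed losses, optimistic algorithms do tolerate adversarial initial states (Jin et al., 2020b). With adversarial losses, however, the loss may depend on where the episode starts. The obvious remedy is to run a separate learner for each of the $n$ initial states, which turns $\sqrt{HSAK}$ into

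$$\mathcal R_{\rm sep}=\sqrt{nHSAK}.$$

This remedy ignores the fact that the comparator is one Markov policy, shared by all initial states. We therefore ask:

*How much of the guarantee for a fixed initial state survives when the initial state changes, and can an efficient algorithm do better than learning each initial state separately?*

We answer both parts, in the parameter ranges given in Table 1.

First, we determine the minimax regret for small $d$, up to logarithmic factors. Separate learning is optimal while $n\le S/H$. The rate then stays at $S\sqrt{AK}$ until $n$ reaches $SA/H$, and grows as $\sqrt{nHSK}$ afterwards. For $n=S/2$ it equals $S\sqrt{(A+H)K}$. In particular, no algorithm extends the bound of Zhao et al. (2023) to changing initial states.

Second, under the planted clique conjecture and for $H\le\sqrt S$, polynomial-time learners cannot improve on $\mathcal R_{\rm sep}$ by any power of $S$ against an adaptive adversary. The hard MDPs are deterministic and are given to the learner as explicit tables.

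**Table 1:** Regret under bandit feedback, without logarithmic factors. Our bounds are in expectation. Condition (C) requires $n\le S/2$ and $4D\le H\le S/32$, where $D=O(1+\log_AS)$.

| Result | Restrictions | Regret |
|---|---|---|
| Upper bound, Zhao et al. (2023) | $n=1$ | $dS^2\sqrt K+\sqrt{HSAK}$ |
| Upper bound, Li et al. (2024) | $n=1$ | $d\sqrt{HS^3K}+\sqrt{HSAK}$ |
| Upper bound, separate learners | $d=1$ | $\mathcal R_{\rm sep}$ |
| **Upper bound, Theorem 1** | $d\le S/H$; exponential time | $\mathcal R_{\rm stat}+dH^2\sqrt K$, and $\mathcal R_{\rm stat}$ if $d=1$ |
| **Lower bound, Theorem 2** | (C) | $\min\{HK,\mathcal R_{\rm stat}\}$ |
| **Polynomial-time lower bound, Theorem 3** | (C); $H\le\sqrt S$; $nSA/H\le K\le{\rm poly}(S)$; adaptive adversary; planted clique conjecture | $S^{-o(1)}\mathcal R_{\rm sep}$ |

## 2 Related Work

**RL with Adversarial Losses** For a fixed initial state and a known transition, O-REPS attains the optimal regret $\widetilde O(\sqrt{HSAK})$ (Zimin & Neu, 2013). For unknown tabular transitions, Jin et al. (2020a) proved $\widetilde O(HS\sqrt{AK})$. Kulkarni et al. (2026) recently obtained the optimal dependence on $S$, and Li & Tsuchiya (2026b) and Zhang (2026) reached the optimal leading term $\widetilde O(H\sqrt{SAK})$. For linear mixture MDPs, Li & Tsuchiya (2026a) match the bound of Li et al. (2024) by policy optimization.

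**Contexts and Adversarial Transitions** For $H=1$ our problem is a contextual bandit, whose rate $\sqrt{nAK}$ follows from Auer et al. (2002). For general $H$ and a known transition, exponential weights over deterministic policies gives $\widetilde O(S\sqrt{HAK})$, which is never better than $\mathcal R_{\rm sep}$. An adversarial initial state can also be viewed as one adversarial transition step. Schlisselberg et al. (2026) study MDPs with such steps, and use adversarial transitions to embed independent bandit problems. Theorem 2 also embeds independent bandits. The additional task is to make one Markov policy serve many of them through shared states.

**Computational Lower Bounds** Computational hardness in RL is known for changing transitions or opponents (Abbasi-Yadkori et al., 2013; Liu et al., 2022b), and for exponentially large state spaces (Kane et al., 2022). Planted clique reductions are well established in statistics (Berthet & Rigollet, 2013; Ma & Wu, 2015; Brennan et al., 2018). Closest in spirit to Theorem 3 is the work of Awasthi et al. (2015), who derive regret lower bounds for efficient online local learning from planted subgraph problems. A bandit learner can sample the same location repeatedly, and our reduction has to account for this.

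## 3 Preliminaries

**Adversarial MDPs with changing initial states** The $S$ states are divided into layers $\mathcal S_0,\dots,\mathcal S_H$, where $|\mathcal S_0|=n$ and $|\mathcal S_H|=1$. There are $A\ge2$ actions. The kernel $P$ moves from each layer to the next.

In episode $k$, the adversary selects $x_k\in\mathcal S_0$ and a loss function $\ell_k$ with values in $[0,1]$. An *adaptive* adversary may base this choice on earlier episodes, and an *oblivious* one may not. Both may randomize. The learner sees $x_k$ and selects a stochastic Markov policy $\pi_k$. It runs $\pi_k$ from $s_{k,0}=x_k$, and observes the trajectory and the losses $\ell_k(s_{k,h},a_{k,h})$ for $h<H$.

**Linear mixture MDPs** We use the normalization of Zhao et al. (2023).

**Definition 1.** *Let $B\ge1$. The MDP is a $B$-bounded linear mixture MDP if*

$$P(s'|s,a)=\langle\phi(s'|s,a),\theta_h^*\rangle\qquad\text{for } s\in\mathcal S_h,\ s'\in\mathcal S_{h+1}.$$

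*Here the known features $\phi(s'|s,a)\in\mathbb R^d$ have Euclidean norm at most $1$, and the unknown parameters $\theta_h^*$ have norm at most $B$.*

The case $d=1$ is exactly the case of a known transition. Normalization determines $\theta_h^*$, and any kernel can be represented by $\phi=P$ and $\theta_h^*=1$.

**Notation** Let $\iota=\ln(3BdSAHK)$ and $[m]=\{1,\dots,m\}$. Sums over $(s,a)$ exclude the terminal state. The expectation $\mathbb E_k$ conditions on the earlier episodes and on $(x_k,\ell_k)$. For nonnegative vectors, ${\rm KL}(p,q)=\sum_i(p_i\ln(p_i/q_i)-p_i+q_i)$.

### 3.1 Occupancy Measures

Let $q_x^{P,\pi}(s,a)$ be the probability that $\pi$ visits $(s,a)$ when started from $x$. We write $q(s)=\sum_aq(s,a)$ and $q_k=q_{x_k}^{P,\pi_k}$. The regret is

$$R(K)=\sum_{k=1}^K\langle q_k,\ell_k\rangle-\min_\pi\sum_{k=1}^K\langle q_{x_k}^{P,\pi},\ell_k\rangle,$$

where $\pi$ ranges over Markov policies. The second sum is affine in each $\pi(\cdot|s)$ separately. Hence the minimum is attained in the set $\Pi$ of deterministic policies.

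## 4 Algorithm

Algorithm 1 serves to show that our statistical lower bound is tight. It maintains a distribution over pairs consisting of a policy and a transition model, and it takes exponential time.

> **Algorithm 1** Two-Level Relative Entropy Policy Search
>
> **Input:** rates $\eta,\tau>0$ and a switch $\kappa\in\{0,1\}$.
>
> For $k=1,\dots,K$:
> 1. Compute $p_k$ by Eq. (3).
> 2. Observe $x_k$ and put $\widehat q_k=q_{x_k}^{p_k}$.
> 3. Run $\pi_k(a|s)=\widehat q_k(s,a)/\widehat q_k(s)$, using the uniform distribution where $\widehat q_k(s)=0$.
> 4. Form $\widehat\ell_k$ by Eq. (2), and update the confidence sets by Eq. (1).

### 4.1 Confidence Sets

Write $P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$. Among the parameters of norm at most $B$ that define a valid kernel on layer $h$, choose a maximal $(SH^2K^2)^{-1}$-separated set $\mathcal C_{1,h}$. A volume comparison gives $\ln|\mathcal C_{1,h}|\le2d\iota$.

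We eliminate parameters by likelihood, as in Liu et al. (2022a). Let $\Lambda_{k,h}(\theta)=\prod_{i\le k}P_\theta(s_{i,h+1}|s_{i,h},a_{i,h})$ and $\beta=5d\iota$, and set

$$\mathcal C_{k+1,h}=\Big\{\theta\in\mathcal C_{k,h}:\Lambda_{k,h}(\theta)\ge e^{-2\beta}\max_{\theta'\in\mathcal C_{k,h}}\Lambda_{k,h}(\theta')\Big\}.\tag{1}$$

For $s\in\mathcal S_h$, define the upper envelope and its excess mass by

$$\overline P_k(s'|s,a)=\max_{\theta\in\mathcal C_{k,h}}P_\theta(s'|s,a),\qquad\omega_k(s,a)=\sum_{s'}\overline P_k(s'|s,a)-1.$$

An *expert* is an element $\nu$ of $\mathcal E_k=\Pi\times\prod_h\mathcal C_{k,h}$. It specifies a kernel $P^\nu$ and occupancy measures $q_x^\nu$. For a distribution $p\in\Delta(\mathcal E_k)$, let $q_x^p=\sum_\nu p(\nu)q_x^\nu$.

Let $\widehat P_k(\cdot|s,a)$ be the average of the rows $P^\nu(\cdot|s,a)$ with weights proportional to $p_k(\nu)q_{x_k}^\nu(s,a)$. If all these weights vanish, use the row of any expert in $\mathcal E_k$. Then $\widehat P_k\le\overline P_k$, and the flow equations give $\widehat q_k=q_{x_k}^{\widehat P_k,\pi_k}$.

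### 4.2 Loss Estimators and Regularized Updates

**Loss Estimators** We accept each observed transition independently with probability $\widehat P_k(s'|s,a)/\overline P_k(s'|s,a)$, reading $0/0$ as $0$. Let $J_k(s)$ indicate that $s$ was visited and that every transition before it was accepted. Let $J_k(s,a)$ indicate, in addition, that action $a$ was taken there. Define

$$u_k(s,a)=(\widehat q_k(s)+\tau)\pi_k(a|s)+\eta,\qquad\widehat\ell_k(s,a)=\frac{J_k(s,a)\ell_k(s,a)}{u_k(s,a)}.\tag{2}$$

This applies implicit exploration (Neu, 2015) once to states and once to actions. The acceptance step replaces the upper occupancy bounds of Jin et al. (2020a). Other uses of rejection and truncation appear in Kulkarni et al. (2026) and Li & Tsuchiya (2026b).

**Regularized Updates** We combine the entropy of the distribution over experts with the entropies of its $n$ occupancy measures:

$$\Psi(p)=\frac\kappa\eta\sum_\nu p(\nu)\ln p(\nu)+\frac1\tau\sum_{x\in\mathcal S_0}\sum_{s,a}q_x^p(s,a)\ln q_x^p(s,a).$$

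The update is

$$p_k\in\operatorname*{argmin}_{p\in\Delta(\mathcal E_k)}\Phi_k(p),\qquad\Phi_k(p)=\Psi(p)+\sum_{i<k}\langle q_{x_i}^p,\widehat\ell_i\rangle.\tag{3}$$

Adding two regularizers is a familiar device in bandits (Bubeck et al., 2018). Here the first absorbs the noise from sampling actions, and the second absorbs the noise from visiting states.

## 5 Analysis

### 5.1 Regret Upper Bound

**Theorem 1.** *Consider any MDP satisfying Definition 1 and any adaptive adversary. With the parameters given in Appendix B, Algorithm 1 satisfies*

$$\mathbb E R(K)=O\Big(\sqrt{\iota SAK\min\{nH,S+dH\}}+\sqrt{\iota nHSK}+\iota dH^2\sqrt K\Big).$$

*The last term can be omitted when $d=1$.*

*Proof sketch.* The two entropies have ranges $\widetilde O(S+dH)$ and $\widetilde O(nH)$. We split $\widehat\ell_k$ into two parts and charge one to each entropy. The resulting stability costs per episode are $O(\eta SA)$ and $O(\tau S)$. Rejected transitions cost $\widetilde O(dH^2\sqrt K)$ in total. When $nH\le S+dH$, we switch off the first entropy. Appendix B gives the proof. ∎

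**Remark 1.** *For $\kappa=0$, the proof does not use the number of policies. We may therefore let an expert specify a different policy for each initial state. If also $d=1$, Eq. (3) then splits into $n$ convex programs of polynomial size, of the kind solved by O-REPS. This is the efficient baseline with regret $\widetilde O(\mathcal R_{\rm sep})$.*

#### 5.1.1 Splitting the Loss Estimator

The usual analysis of exponential weights loses a factor $H$ when it squares a sum along a trajectory. We avoid this loss by subtracting an exponential compensator. Let $c_k=\ell_k/u_k$. For $\alpha\ne0$, define

$$g_k^\alpha(s,a)=J_k(s)\pi_k(a|s)\frac{e^{\alpha c_k(s,a)}-1}{\alpha},\qquad\widetilde\ell_k(s,a)=\frac{J_k(s)\ell_k(s,a)}{\widehat q_k(s)+\tau}.$$

These quantities involve unobserved losses and are used only in the analysis.

**Lemma 1.** *Let $f(s,a)\in[0,1]$ be determined by the earlier episodes and $(x_k,\ell_k)$. Then*

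$$\mathbb E_k\exp\big(\alpha\langle f,\widehat\ell_k-g_k^\alpha\rangle\big)\le1.$$

*Moreover, $0\le g_k^\alpha\le\widetilde\ell_k$ for $\alpha=\pm\eta$.*

### 5.2 Regret Lower Bound

Our constructions need enough layers to route trajectories between states. We assume

$$n\le S/2,\qquad4D\le H\le S/32,\qquad\text{where }D=\left\lceil\frac{5\log_2S}{\lfloor\log_2A\rfloor}\right\rceil.\tag{C}$$

We always have $D=O(\log S)$, and $D=O(1)$ when $A\ge S^{\Omega(1)}$.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Assume (C), and let $d,B,K\ge1$. For every learner, there are a deterministic MDP satisfying Definition 1 and an oblivious adversary such that*

$$\mathbb E R(K)\ge\frac cD\min\{HK,\mathcal R_{\rm stat}\}.$$

*This holds even if the learner is told the transition.*

*Proof sketch.* We use layers of width $W\asymp S/H$, joined by permutation networks. In the first instance, each of about $\min\{n,W\}$ initial states faces about $H/D$ independent bandits with $WA$ arms. The networks let one Markov policy play a constant fraction of all the best arms. In the second instance, each initial state selects one of $W$ long chains. Appendix C gives the proof. ∎

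**Remark 2.** *Under (C), Theorems 1 and 2 and the trivial bound $HK$ determine the minimax expected regret up to logarithmic factors whenever $d=1$ or $d\le\min\{S/H,\mathcal R_{\rm stat}/(H^2\sqrt K)\}$.*

**Remark 3.** *Take $d=1$, $H=8$, $n=S/2$, $A=S^3$ and $K=S^2A$, with $S$ large. The expression $dS^2\sqrt K+\sqrt{HSAK}$ is then $O(\sqrt{SAK})$, whereas Theorem 2 gives $\Omega(S\sqrt{AK})$. The restriction on initial states in Zhao et al. (2023) is therefore essential.*

### 5.3 Regret Lower Bound for Efficient Algorithms

We use the following standard form of the planted clique conjecture; see Brennan et al. (2018).

**Conjecture 1.** *Fix $\delta>0$ and let $k_N\le N^{1/2-\delta}$. Consider the random graph $G(N,1/2)$, with or without a clique added on a uniformly random set of $k_N$ vertices. For every sequence of randomized circuits of size polynomial in $N$, the two acceptance probabilities differ by $o(1)$.*

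**Theorem 3.** *Assume Conjecture 1. Fix $\gamma,C>0$ and a learner whose running time on deterministic MDPs with $d=B=1$ is polynomial in $S$, $A$ and $K$. Let $S$ be sufficiently large, and suppose that (C) holds, $H\le\sqrt S$, and $nSA/H\le K\le S^C$. Then there are such an MDP and an adaptive adversary for which*

$$\mathbb E R(K)\ge S^{-\gamma}\sqrt{nHSAK}.$$

*Proof sketch.* The adversary hides groups of initial states, each with its own favorable path. In the matrix indexed by initial states and state-action pairs, these form planted submatrices. The observations of each entry follow a random walk, and the adversary removes the entry's advantage once the walk reaches $\pm r$. The whole stopped walk can be simulated exactly from one edge indicator of a graph. A learner with small regret must accumulate a large drift on the planted entries, and this drift reveals a planted clique. Appendix D gives the proof. ∎

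**Remark 4.** *For $nH\ge S$, the ratio $\mathcal R_{\rm sep}/\mathcal R_{\rm stat}$ is of order $\sqrt{\min\{A,nH/S\}}$. It is of order $S^{1/4}$ when $n=S/2$ and $A=H=\sqrt S$. Theorem 1 covers adaptive adversaries, so the two sides of this gap concern the same problem.*

## 6 Conclusions

Under (C) and for small $d$, changing initial states replace the rate $\sqrt{HSAK}$ by $\mathcal R_{\rm stat}$, up to logarithmic factors and the trivial cap $HK$. Under the hypotheses of Theorem 3, efficient learners gain no polynomial factor over separate learning. We have not determined the optimal dependence on large $d$. It also remains open whether the computational barrier persists for oblivious adversaries, or for $H$ much larger than $\sqrt S$.

## A Auxiliary Lemmas

The first lemma bounds the excess mass of the transition envelopes.

**Lemma 2.** *Suppose that $\theta_h^*\in\mathcal C_{1,h}$ for every $h$. With probability at least $1-1/(H^2K)$, we have $\theta_h^*\in\mathcal C_{k,h}$ for all $k$ and $h$, and*

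$$\sum_{k=1}^K\min\{1,\omega_k(s_{k,h},a_{k,h})\}=O(d\iota\sqrt K)\qquad\text{for every }h.$$

*Proof.* Fix $h$. For $y\in\mathcal S_{h+1}$, write $\phi_i(y)=\phi(y|s_{i,h},a_{i,h})$, and let

$$\Delta_i(\theta)=\sum_y\Big(\sqrt{\langle\phi_i(y),\theta\rangle}-\sqrt{\langle\phi_i(y),\theta_h^*\rangle}\Big)^2.$$

The square root of the $i$-th likelihood ratio has conditional mean $1-\Delta_i(\theta)/2$. Hence

$$\sqrt{\Lambda_{k,h}(\theta)/\Lambda_{k,h}(\theta_h^*)}\ \exp\Big(\tfrac12\sum_{i\le k}\Delta_i(\theta)\Big)$$

is a nonnegative supermartingale. By Ville's inequality, all these processes stay below $e^\beta$, except with probability $He^{2d\iota-\beta}\le1/(H^2K)$. On this event, Eq. (1) never removes $\theta_h^*$, and every $\theta\in\mathcal C_{k,h}$ satisfies $\sum_{i<k}\Delta_i(\theta)\le4\beta$.

Define

$$\sigma_i(y)=\overline P_i(y|s_{i,h},a_{i,h})+\frac1S,\qquad F_i=\sum_y\frac{\phi_i(y)\phi_i(y)^\top}{\sigma_i(y)},\qquad M_k=B^{-2}I+\sum_{i<k}F_i.$$

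Let $\theta\in\mathcal C_{k,h}$ and $i<k$. The confidence sets are nested, so both probabilities in the $y$-th term of $\Delta_i(\theta)$ are at most $\sigma_i(y)$. This gives $\|\theta-\theta_h^*\|_{F_i}^2\le4\Delta_i(\theta)$, and therefore $\|\theta-\theta_h^*\|_{M_k}^2\le4+16\beta\le20\beta$.

Put $\omega=\omega_k(s_{k,h},a_{k,h})$ and $t_k={\rm tr}(M_k^{-1}F_k)$. Since $\sum_y\sigma_k(y)\le2+\omega$, the Cauchy–Schwarz inequality gives

$$\omega\le\sqrt{20\beta}\sum_y\|\phi_k(y)\|_{M_k^{-1}}\le\sqrt{20\beta(2+\omega)t_k}.$$

The function $\omega^2/(2+\omega)$ is increasing, so $\min\{1,\omega\}^2\le60\beta\min\{1,t_k\}$. Also ${\rm tr}\,F_k\le S^2$, whence

$$\sum_k\min\{1,t_k\}\le2\sum_k\ln(1+t_k)\le2\ln\frac{\det M_{K+1}}{\det M_1}\le2d\ln(1+B^2S^2K)\le4d\iota.$$

A final application of Cauchy–Schwarz bounds the sum in the lemma by $\sqrt{240\beta d\iota K}$. ∎

The next lemma is a version of a classical fact about connection networks (Thompson, 1978). We call the index of a state within its layer its *wire*.

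**Lemma 3 (Routers).** *Let $2\le N\le S$ be a power of two. There are deterministic transitions on $D$ consecutive layers of $N$ states with the following property. For every map $f:[N]\to[N]$, some deterministic Markov policy takes each input wire $i$ to output wire $f(i)$.*

*Proof.* Write $N=2^t$, and first consider stages with two actions. The network of Beneš (1965) realizes every permutation of $[N]$ in $2t-1$ stages. In each stage a trajectory either keeps its wire or moves to a fixed partner wire.

Use one such network to arrange the nonempty fibers of $f$ as disjoint intervals. Then add stages $j=0,\dots,t-1$, in which wire $i$ may stay or move to $i-2^j$ modulo $N$. If the interval containing $i$ has left endpoint $l$, the policy moves exactly when bit $j$ of $i-l$ is one. This rule depends only on the current wire, and it merges each interval into its left endpoint. A second permutation network sends the endpoints to the required outputs.

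There are at most $5t$ stages. One of the $A$ actions can encode the decisions of $\lfloor\log_2A\rfloor$ consecutive stages, and these decisions are determined by the wire at the first of them. Hence $D$ layers suffice. ∎

The last lemma is the change-of-measure argument of Auer et al. (2002).

**Lemma 4.** *Consider $M\ge8$ arms with Bernoulli losses. One uniformly random arm has mean $1/2-\epsilon$, and the others have mean $1/2$. If $\epsilon\le\frac18\min\{1,\sqrt{M/T}\}$, then in $T$ rounds any learner pulls the special arm at most $T/3$ times in expectation.*

*Proof.* Let $T_i$ count the pulls of arm $i$. Let $\mathbb E_i$ refer to the instance in which arm $i$ is special, and $\mathbb E_0$ to the instance with no special arm. The divergence from the latter law to the former is at most $4\epsilon^2\mathbb E_0T_i$. Pinsker's inequality gives $\mathbb E_iT_i\le\mathbb E_0T_i+T\sqrt{2\epsilon^2\mathbb E_0T_i}$. The average over $i$ is at most $T/M+T\sqrt{2\epsilon^2T/M}\le T/3$. ∎

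## B Omitted Analysis of the Regret Upper Bound

### B.1 Proof of Lemma 1

Reveal the trajectory in order, and reveal each acceptance coin immediately after its transition. Suppose that the current state is $s$. If $J_k(s)=0$, its layer contributes nothing to the exponent. Otherwise the next action has law $\pi_k(\cdot|s)$. Convexity gives $e^{ft}\le1+f(e^t-1)$ for $f\in[0,1]$ and real $t$, so

$$\sum_a\pi_k(a|s)e^{\alpha f(s,a)c_k(s,a)}\le1+\alpha\sum_af(s,a)g_k^\alpha(s,a)\le\exp\Big(\alpha\sum_af(s,a)g_k^\alpha(s,a)\Big).$$

Thus each layer contributes a factor with conditional mean at most one. This proves the first claim.

The function $(e^{\alpha c}-1)/\alpha$ is nonnegative and increasing in $\alpha$ for $c\ge0$. It remains to bound $g_k^\eta$, and we may assume $\pi_k(a|s)>0$. Using $e^t-1\le t/(1-t)$ on $[0,1)$, we obtain

$$\frac{e^{\eta c_k(s,a)}-1}{\eta}\le\frac{\ell_k(s,a)}{u_k(s,a)-\eta}=\frac{\ell_k(s,a)}{(\widehat q_k(s)+\tau)\pi_k(a|s)}.$$

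Hence $g_k^\eta\le\widetilde\ell_k$. ∎

### B.2 Proof of Theorem 1

If $nH>S+dH$, take

$$\kappa=1,\qquad\eta=\sqrt{\frac{(S+dH)\iota}{SAK}},\qquad\tau=\sqrt{\frac{nH\iota}{SK}}.$$

Otherwise take $\kappa=0$ and $\eta=\tau=\sqrt{nH\iota/(SAK)}$. In both cases put

$$\Gamma=\frac{\kappa\ln|\mathcal E_1|}{\eta}+\frac{nH\ln(nSA)}{\tau}.$$

Then $-\Gamma\le\Psi\le0$ and $\ln|\mathcal E_1|\le2(S+dH)\iota$.

**Reduction to the net.** Replace each $\theta_h^*$ by its nearest point in $\mathcal C_{1,h}$, keeping the strategies of both players fixed. Each row of $P$ changes by at most $(HK)^{-2}$ in $\ell_1$. The law of the interaction therefore changes by at most $(HK)^{-1}$ in $\ell_1$, and the regret of a given sequence of policies and losses changes by at most $2$. Since $|R(K)|\le HK$, the expected regret changes by at most $3$. We may thus assume $\theta_h^*\in\mathcal C_{1,h}$.

**Decomposition.** Let $\chi_k$ indicate that $\theta_h^*\in\mathcal C_{k,h}$ for every $h$. This sequence is predictable and nonincreasing, and $\chi_1=1$. Let $\pi^*\in\Pi$ be optimal in hindsight, and write $q_k^*=q_{x_k}^{P,\pi^*}$. Then

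$$R(K)\le HK(1-\chi_K)+{\rm Reg}+{\rm Bias}_1+{\rm Bias}_2,$$

where

$$\begin{aligned}
{\rm Reg}&=\sum_k\chi_k\langle\widehat q_k-q_k^*,\widehat\ell_k\rangle,\\
{\rm Bias}_1&=\sum_k\chi_k\big(\langle q_k,\ell_k\rangle-\langle\widehat q_k,\widehat\ell_k\rangle\big),\\
{\rm Bias}_2&=\sum_k\chi_k\langle q_k^*,\widehat\ell_k-\ell_k\rangle.
\end{aligned}$$

By Lemma 2, the term $HK(1-\chi_K)$ has mean at most one.

Let $\widetilde q_k(s,a)=\mathbb E_kJ_k(s,a)$. This is the occupancy measure of $\pi_k$ under the substochastic kernel $P\widehat P_k/\overline P_k$, where the operations are entrywise. If $\chi_k=1$, this kernel is bounded by both $P$ and $\widehat P_k$. Consequently

$$\widetilde q_k\le q_k,\qquad\widetilde q_k\le\widehat q_k\le u_k.\tag{4}$$

All conditional estimates below are for episodes with $\chi_k=1$.

**Bounding ${\rm Bias}_1$.** Let $\rho_k$ be the conditional probability of a rejection in episode $k$. At $(s,a)$, the probability of rejecting the next transition is

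$$\sum_{s'}P\,\big(1-\widehat P_k/\overline P_k\big)\le\sum_{s'}\big(\overline P_k-\widehat P_k\big)=\omega_k(s,a).$$

A union bound over layers and Lemma 2 give $\mathbb E\sum_k\chi_k\rho_k=O(\iota dH\sqrt K)$. Each layer has $\widetilde q_k$-mass at least $1-\rho_k$. By Eq. (4),

$$\langle q_k,\ell_k\rangle-\mathbb E_k\langle\widehat q_k,\widehat\ell_k\rangle=\langle q_k-\widetilde q_k,\ell_k\rangle+\sum_{s,a}\frac{\widetilde q_k\ell_k}{u_k}(u_k-\widehat q_k)\le H\rho_k+\eta SA+\tau S.$$

Therefore $\mathbb E\,{\rm Bias}_1\le(\eta SA+\tau S)K+O(\iota dH^2\sqrt K)$.

**Bounding ${\rm Reg}$.** Since $t\ln t$ has slope $-\infty$ at zero, any coordinate that appears in $\Psi$ and vanishes at $p_k$ vanishes throughout $\Delta(\mathcal E_k)$. We discard these coordinates. First-order optimality then gives, for every $p\in\Delta(\mathcal E_k)$,

$$\Phi_{k+1}(p)\ge\Phi_k(p_k)+\langle\widehat q_k,\widehat\ell_k\rangle-Z_k,\tag{5}$$

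where

$$Z_k=\sup_{p\in\Delta(\mathcal E_k)}\Big\{\langle\widehat q_k-q_{x_k}^p,\widehat\ell_k\rangle-\frac\kappa\eta{\rm KL}(p,p_k)-\frac1\tau{\rm KL}(q_{x_k}^p,\widehat q_k)\Big\}.$$

Let $K'$ be the last episode with $\chi_{K'}=1$. Apply Eq. (5) with $p=p_{k+1}$ for $k<K'$, and with the point mass at $(\pi^*,\theta^*)$ for $k=K'$. Summing gives ${\rm Reg}\le\Gamma+\sum_k\chi_kZ_k$.

For any $g\ge0$, coordinatewise maximization shows that

$$\sup_{q\ge0}\Big\{\langle\widehat q_k-q,g\rangle-\frac1\tau{\rm KL}(q,\widehat q_k)\Big\}=\frac1\tau\sum_{s,a}\widehat q_k\,(e^{-\tau g}-1+\tau g)\le\frac\tau2\sum_{s,a}\widehat q_k\,g^2.\tag{6}$$

If $\kappa=0$, take $g=\widehat\ell_k$. Eq. (4) then gives $\mathbb E_kZ_k\le\tau SA/2=\eta SA/2$.

If $\kappa=1$, take $g=g_k^{-\eta}$ and write $\widehat\ell_k=(\widehat\ell_k-g)+g$. Apply the Gibbs variational formula to the first part and Eq. (6) to the second:

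$$Z_k\le\langle\widehat q_k,\widehat\ell_k-g\rangle+\frac1\eta\ln\sum_\nu p_k(\nu)e^{-\eta\langle q_{x_k}^\nu,\widehat\ell_k-g\rangle}+\frac\tau2\sum_{s,a}\widehat q_k\,g^2.$$

We bound the conditional means of the three terms.

- Since $(1-e^{-\eta c})/\eta\ge c-\eta c^2/2$, the first is at most $\frac\eta2\sum_{s,a}\widehat q_k\widetilde q_kc_k^2\le\eta SA/2$.
- The second is nonpositive, by Jensen's inequality and Lemma 1.
- Since $g\le\widetilde\ell_k$, the third is at most $\frac\tau2\sum_s\widehat q_k(s)\widetilde q_k(s)/(\widehat q_k(s)+\tau)^2\le\tau S/2$.

For either value of $\kappa$, we obtain $\mathbb E\,{\rm Reg}\le\Gamma+(\eta SA+\tau S)K/2$.

**Bounding ${\rm Bias}_2$.** We use the following fact: if $\alpha>0$ and $\mathbb Ee^{\alpha X_i}\le1$ for $i\in[N]$, then $\mathbb E\max_iX_i\le(\ln N)/\alpha$.

Suppose that $\kappa=1$, and define

$$X_\pi=\sum_k\chi_k\langle q_{x_k}^{P,\pi},\widehat\ell_k-\widetilde\ell_k\rangle,\qquad X_{x,s,a}=\sum_{k:\,x_k=x}\chi_k(\widetilde\ell_k-\ell_k)(s,a).$$

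Lemma 1 with $\alpha=\eta$ gives $\mathbb Ee^{\eta X_\pi}\le1$. Next, if $\widehat q_k(s)>0$, then

$$\mathbb E_ke^{\tau\widetilde\ell_k(s,a)}\le1+\widetilde q_k(s)\frac{\tau\ell_k(s,a)}{\widehat q_k(s)}\le e^{\tau\ell_k(s,a)}.$$

If $\widehat q_k(s)=0$, then $\widetilde\ell_k(s,a)=0$ almost surely. Thus $\mathbb Ee^{\tau X_{x,s,a}}\le1$. The $n$ occupancy measures of $\pi^*$ have total mass $nH$, so

$$\mathbb E\,{\rm Bias}_2\le\mathbb E\max_{\pi\in\Pi}X_\pi+nH\,\mathbb E\max_{x,s,a}X_{x,s,a}\le\Gamma.$$

If $\kappa=0$, omit $X_\pi$ and define $X_{x,s,a}$ with $\widehat\ell_k$ in place of $\widetilde\ell_k$. The same exponential estimate holds because $u_k\ge\widetilde q_k+\tau$. Again $\mathbb E\,{\rm Bias}_2\le\Gamma$.

**Conclusion.** Adding the bounds gives

$$\mathbb E R(K)\le2\Gamma+\tfrac32(\eta SA+\tau S)K+O(\iota dH^2\sqrt K).$$

Substituting the parameters proves the theorem. If $d=1$, each confidence set equals $\{\theta_h^*\}$ and no transition is rejected, so the last term does not arise. ∎

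## C Omitted Analysis of the Regret Lower Bound

### C.1 The Two MDPs

Let $W$ be the largest power of two not exceeding $S/(4H)$, and let $L=\lfloor(H-1)/(D+1)\rfloor$. Condition (C) gives

$$W\ge\max\{8,\ S/(8H)\},\qquad H-1-D\ge H/2,\qquad L\ge H/(4D).$$

Let $m\le\min\{n,S/(4D)\}$ be a power of two. We use only $m$ of the initial states, which we identify with $[m]$. All our adversaries present them in cyclic order.

Layers $1,\dots,D$ form a router on $\max\{m,W\}$ wires. Initial state $x\in[m]$ leads to input wire $x$, and the unused initial states lead to wire $1$. Each of the layers $D+1,\dots,H-1$ has $W$ states, and the outputs of the first router are read modulo $W$. We complete the construction in two ways.

- In $\mathcal M_{\rm mix}(m)$, layer $b(D+1)$ is the $b$-th *scoring layer*, for $b\in[L]$. Consecutive scoring layers are separated by routers on $W$ wires. In scoring layers, and after the last of them, all actions preserve the wire until the terminal state.
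- In $\mathcal M_{\rm chain}(m)$, all actions preserve the wire from layer $D+1$ until the terminal state.

Each MDP uses at most $n+Dm+WH\le S$ states. We add unreachable states to make the count exactly $S$. Definition 1 holds with $\phi(s'|s,a)=P(s'|s,a)\mathbf e_1$ and $\theta_h^*=\mathbf e_1$. Any loss not specified below is zero.

### C.2 Proof of Theorem 2

For $M\ge8$, put $\epsilon=\frac18\min\{1,\sqrt{M/\lceil K/m\rceil}\}$. Treating the cases $K<m$ and $K\ge m$ separately gives

$$\epsilon K\ge\tfrac18\min\{K,\sqrt{mMK/2}\}.\tag{7}$$

**The first term.** Use $\mathcal M_{\rm mix}(m)$, where $m$ is the largest power of two not exceeding $\min\{n,W\}$. Let $M=WA$. For each $(x,b)\in[m]\times[L]$, draw an independent uniform pair $I_{x,b}\in[W]\times[A]$. In an episode starting at $x$, the losses in scoring layer $b$ are independent Bernoulli variables. Their mean is $1/2-\epsilon$ at $I_{x,b}$ and $1/2$ elsewhere.

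Fix $(x,b)$, and condition on the hidden pairs and the losses belonging to all other indices. What remains is the bandit problem of Lemma 4. Summing over $(x,b)$, the learner visits hidden pairs at most $LK/3$ times in expectation.

Call $(x,b)$ *served* if no $I_{x',b}$ with $x'\ne x$ uses the same wire as $I_{x,b}$. This event has probability $(1-1/W)^{m-1}\ge1/e$. For each $b$, choose an injection $f_b:[m]\to[W]$ that sends every served $x$ to its hidden wire.

By Lemma 3, the first router can realize $f_1$, and the later routers can realize the maps $f_{b+1}\circ f_b^{-1}$. At wire $f_b(x)$ of scoring layer $b$, play the action of $I_{x,b}$. This defines one Markov policy, which depends only on the hidden pairs and visits every served pair. Hence

$$\mathbb E R(K)\ge(1/e-1/3)\,\epsilon LK.$$

We have $H^2mW=\Omega(S\min\{nH,S\})$. By Eq. (7), the regret is

$$\Omega\Big(D^{-1}\min\Big\{HK,\sqrt{SAK\min\{nH,S\}}\Big\}\Big).$$

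**The second term.** Use $\mathcal M_{\rm chain}(m)$, where $m$ is the largest power of two not exceeding $\min\{n,S/(4D)\}$. Then $m\ge n/(4D)$. Let $M=W$, and give each $x\in[m]$ an independent uniform wire $I_x$.

In an episode starting at $x$, draw one independent Bernoulli variable for each wire. Its mean is $1/2-\epsilon$ on $I_x$ and $1/2$ elsewhere. Charge this same value for every action on that wire in layers $D+1,\dots,H-1$.

By Lemma 4, the learner selects the hidden wire at most $K/3$ times in expectation. By Lemma 3, one Markov policy selects it in every episode. Hence

$$\mathbb E R(K)\ge\epsilon HK/3=\Omega\big(\min\{HK,\sqrt{nHSK/D}\}\big).$$

The larger of the two bounds proves the theorem. ∎

## D Omitted Analysis of the Computational Lower Bound

We may assume $\gamma\le1/2$. Suppose that the learner violates Theorem 3 along a sequence of parameter tuples with $S\to\infty$. We construct a test that contradicts Conjecture 1. Throughout, $S$ is sufficiently large.

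### D.1 The Adversary

Take $W$ and $L$ from Appendix C.1. Let $\lambda$ be the largest power of four not exceeding $S^{\gamma/5}$, and put

$$k_0=W/\lambda,\qquad N=Wk_0=\lambda k_0^2.$$

Since $H\le\sqrt S$, we have $W\ge\sqrt S/8\ge H/8$. Also $D\le\lambda$ and $\lambda^4=o(W)$.

Let $m$ be the largest power of two not exceeding $\min\{n,S/(4D),N\}$. Let $L'$ be the largest power of two not exceeding $\min\{L,k_0\}$. Then both $m$ and $L'W$ divide $N$, and

$$m\ge\frac n{64\lambda},\qquad L'\ge\frac H{16\lambda}.\tag{8}$$

Set $r=\lceil\lambda^2\sqrt{K/(mWA)}\rceil$. Since $K\ge nSA/H\ge mWA$, we have

$$r\le2\lambda^2\sqrt{K/(mWA)},\qquad r^2m\le K.\tag{9}$$

We use the first $L'$ scoring layers of $\mathcal M_{\rm mix}(m)$. An *entry* is a tuple $z=(x,b,w,a)\in[m]\times[L']\times[W]\times[A]$. It represents action $a$ at wire $w$ of scoring layer $b$, in episodes that start at $x$.

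**Hidden variables.** Independently for each *group* $j\in[W]$, draw three independent objects:

- a set $U_j\subseteq[m]$, containing each element independently with probability $1/W$;
- a set $V_j\subseteq[L']\times[W]$, containing each element independently with probability $1/W$;
- a uniformly random function $a_j:[L']\times[W]\to[A]$.

Let $\mathcal Q_j=\{(x,b,w,a_j(b,w)):x\in U_j,\ (b,w)\in V_j\}$. The entries of $\mathcal Q=\bigcup_j\mathcal Q_j$ are *planted*.

**Losses.** Each entry has an integer counter $y$, initially zero. The entry is *live* while $|y|<r$, and *dead* otherwise. In an episode starting at $x$, each live entry with first coordinate $x$ receives an independent sign $\xi\in\{-1,1\}$, with

$$\mathbb E\xi=\begin{cases}1/(2r+y)&\text{if the entry is planted},\\0&\text{otherwise}.\end{cases}$$

Dead entries receive $\xi=0$. The loss is $(1-\xi)/2$. After the episode, each visited entry adds its $\xi$ to its counter. A visit to a live entry is called a *read*.

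Write $y(z)$ for the final counter of $z$, so that $|y(z)|\le r$. Condition on the hidden variables, and let $\mathcal Z$ be any set of unplanted entries determined by them. Every read of $\mathcal Z$ contributes a fresh fair sign. Therefore

$$\mathbb E\sum_{z\in\mathcal Z}y(z)=0,\qquad\mathbb E\Big(\sum_{z\in\mathcal Z}y(z)\Big)^2=\mathbb E[\text{number of reads of }\mathcal Z].\tag{10}$$

In particular, an unplanted entry is read at most $r^2$ times in expectation.

### D.2 Small Regret Forces a Large Drift

Define the *gain* of a player as the sum of the values $\xi$ along its trajectories. By Eq. (10), the learner's expected gain is $G=\mathbb E\sum_{z\in\mathcal Q}y(z)$.

**Lemma 5.** *If $G\le rmL'/400$, then $\mathbb E R(K)\ge KL'/(1200r)$.*

*Proof.* Condition on the hidden variables, and let $z$ be planted. At each read, the conditional expected increase of $y$ is at least $1/(3r)$. The conditional expected increase of $y^2$ is $1+2y/(2r+y)\le3$. Thus

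$$r^2\Pr(z\text{ dies})\le\mathbb Ey(z)^2\le3\,\mathbb E[\text{number of reads of }z]\le9r\,\mathbb Ey(z).$$

Summing over planted entries and averaging over the hidden variables, the expected number of planted entries that die is at most $9G/r$.

Call $(j,b)$ *good* if $V_j$ has exactly one element $(b,w)$ with first coordinate $b$, and this element belongs to no other $V_{j'}$. Call $(x,b)$ *served* if $x$ belongs to exactly one set $U_j$, and $(j,b)$ is good for that $j$. Each $(x,b)$ is served with probability $(1-1/W)^{3(W-1)}\ge e^{-3}$.

Let $j(x)$ be the unique group containing $x$ when there is one, and let $j(x)=1$ otherwise. For each $b$, choose a permutation $f_b$ of $[W]$ that sends $j$ to its wire $w$ whenever $(j,b)$ is good. By Lemma 3, the routers can realize $x\mapsto f_1(j(x))$ and the maps $f_{b+1}\circ f_b^{-1}$. At wire $f_b(j)$ of scoring layer $b$, play $a_j(b,f_b(j))$.

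This Markov policy depends only on the hidden variables. For every served pair it visits a distinct planted entry, and does so in at least $\lfloor K/m\rfloor\ge K/(2m)$ episodes. The expected number of these entries that remain live throughout is at least

$$e^{-3}mL'-9G/r\ge mL'/40.$$

Every $\xi$ has nonnegative conditional mean, and this mean is at least $1/(3r)$ at a live planted entry. The policy therefore has expected gain at least $KL'/(240r)$. By Eq. (9), $G\le KL'/(400r)$. The expected regret is at least half the difference of the two gains, which proves the lemma. ∎

Eqs. (8) and (9) give

$$\frac{KL'}{1200r}=\Omega\big(\lambda^{-7/2}\sqrt{nHSAK}\big).$$

This exceeds $S^{-\gamma}\sqrt{nHSAK}$ for large $S$. Our supposition and Lemma 5 therefore imply

$$G>rmL'/400.\tag{11}$$

### D.3 Simulating the Adversary from a Graph

Consider planted clique on $N'=\sqrt\lambda\,N$ vertices with clique size $k'=N'/W$. We have $k'=\lambda^{-1/4}\sqrt{N'}$ and $\sqrt S/8\le N'\le S^2$. Hence $k'\le(N')^{1/2-\delta}$ for a fixed $\delta>0$, and $S$ is polynomial in $N'$.

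Form the $N\times N$ matrix of edges between two fixed disjoint sets of $N$ vertices, writing $+1$ for an edge and $-1$ for a non-edge. Without a clique, its cells are independent fair signs. With a clique, the cells of a rectangle $U\times V$ equal $+1$, and the other cells are independent fair signs.

Diaconis & Freedman (1980) show that $t$ draws with and without replacement from a two-color urn of $N'$ balls differ by $O(t/N')$ in total variation. At a cost of $O(\lambda^{-1/2})=o(1)$, we may therefore assume that rows and columns join $U$ and $V$ independently with probability $1/W$.

Partition the matrix into $N^2/(mL'W)$ blocks. Index the rows of each block by $[m]$ and its columns by $[L']\times[W]$. For each block, run the learner for $K$ episodes with fresh randomness, as follows.

1. Sample groups $2,\dots,W$ and the function $a_1$ as in Appendix D.1.
2. Call $(x,b,w,a_1(b,w))$ a *test entry* if it is not planted by any of the groups $2,\dots,W$. Associate with it the sign $\sigma$ in cell $(x,(b,w))$ of the block.
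3. At a live test entry with counter $y$, draw $\xi$ with mean $\sigma/(2r+\sigma y)$. Treat all other entries as in Appendix D.1, with planted set $\bigcup_{j\ge2}\mathcal Q_j$.

Let $U_1$ and $V_1$ be the restrictions of $U$ and $V$ to the block. If there is no clique, take them to be empty.

**Lemma 6.** *Condition on $U$, $V$ and the variables sampled in step 1. The transcripts seen by the learner in different blocks are independent. Each has the law produced by the adversary of Appendix D.1 with hidden variables $(U_j,V_j,a_j)_{j\in[W]}$.*

*Proof.* A test entry whose cell lies in $U_1\times V_1$ has $\sigma=1$, so it follows the rule for planted entries.

For any other test entry, $\sigma$ is an independent fair sign. Suppose that a transcript contains the reads $\xi_1,\dots,\xi_t$ of this entry, with partial sums $y_0=0,y_1,\dots,y_t$. Given $\sigma$, these reads contribute the factor

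$$\prod_{i=1}^t\frac12\Big(1+\frac{\sigma\xi_i}{2r+\sigma y_{i-1}}\Big)=\prod_{i=1}^t\frac{2r+\sigma y_i}{2(2r+\sigma y_{i-1})}=2^{-t}\Big(1+\frac{\sigma y_t}{2r}\Big)$$

to the probability of the transcript. No other factor depends on this $\sigma$. Averaging over $\sigma$ leaves $2^{-t}$, which is the factor for an unplanted entry. Different blocks use disjoint cells and independent randomness, so their transcripts are independent. ∎

### D.4 The Test

Let $Y$ be the sum of the final counters of all test entries in all blocks. Put $\zeta=rk_0^2$. The test accepts when $Y>\zeta/3200$.

Write $Y=Y_0+Y_1$, where $Y_1$ collects the test entries whose cells lie in $U\times V$. Without a clique, $Y_1=0$.

**The noise $Y_0$.** The following bound holds with or without a clique. By Lemma 6 and Eq. (10), $\mathbb EY_0^2$ is the expected total number of reads of unplanted test entries. We count these reads within one block.

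The law of the transcript depends on $a_1$ only through its restriction to $V_1$. Given $V_1$ and the transcript, $a_1(b,w)$ is therefore uniform for each $(b,w)\notin V_1$. There are at most $KL'$ reads in total, so columns outside $V_1$ account for at most $KL'/A$ reads of test entries in expectation.

The columns in $V_1$ contain at most $mL'$ test entries in expectation. Each unplanted one is read at most $r^2$ times in conditional expectation. Summing over blocks gives

$$\mathbb EY_0^2\le\frac{N^2}{mL'W}\Big(\frac{KL'}A+mL'r^2\Big)\le N^2r^2\Big(\frac1{\lambda^4}+\frac1W\Big)=\zeta^2\Big(\frac1{\lambda^2}+\frac{\lambda^2}W\Big)=o(\zeta^2).$$

Hence $\Pr(|Y_0|\ge\zeta/3200)=o(1)$. In particular, without a clique the test accepts with probability $o(1)$.

**The signal $Y_1$.** Suppose that there is a clique. By Lemma 6, the hidden variables and the transcript of each block have the same joint law as in Appendix D.1. The block's contribution to $Y_1$ is the sum of the counters of entries planted by group $1$ alone.

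An entry lies in each $\mathcal Q_j$ independently with probability $1/(W^2A)$. The expected number of entries planted by more than one group is thus at most

$$mL'WA\binom W2(W^2A)^{-2}\le mL'/W.$$

Each such entry has a counter of absolute value at most $r$. The groups are exchangeable, so by Eq. (11) the expected contribution of a block is at least

$$\frac1W\Big(G-\frac{rmL'}W\Big)\ge\frac{rmL'}{800W}.$$

Summing over blocks yields $\mathbb EY_1\ge\zeta/800$.

We also have $|Y_1|\le r|U||V|$, where $|U|$ and $|V|$ are independent binomial variables with mean $k_0\ge1$. Hence $\mathbb EY_1^2\le4\zeta^2$. The Cauchy–Schwarz inequality gives

$$\frac\zeta{800}\le\mathbb EY_1\le\frac\zeta{1600}+2\zeta\sqrt{\Pr(Y_1>\zeta/1600)}.$$

It follows that $\Pr(Y_1>\zeta/1600)\ge3200^{-2}$. Combined with the bound on $Y_0$, this shows that the test accepts a graph with a clique with probability at least $3200^{-2}-o(1)$.

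Finally, $A\le K\le S^C$, and the test runs the learner at most $N^2$ times. The rational probabilities it uses can be sampled in polynomial time with total error $o(1)$. With the parameter tuple hard-wired, the test is therefore a randomized circuit of size polynomial in $N'$. Its advantage is bounded away from zero for infinitely many $N'$. This contradicts Conjecture 1 and proves Theorem 3. ∎
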